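\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand\G{\mathbb{G}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\Sym{\operatorname{Sym}}
\newcommand\tr{\operatorname{tr}}
\newcommand\TV{d_{\mathrm{TV}}}
\newcommand\tp{^{\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\subjclass[2020]{05C80, 05C50, 62G10}
\keywords{graphon, graph spectrum, cospectral graphs, motif, stochastic block model}
\title[Hearing the Shape of a Graphon]{Hearing the Shape of a Graphon: Motif Frequencies via Sample Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Eigenvalues are popular features for classifying networks. They encode the counts of cycles only, and different graphons can have the same spectrum, so spectral tests of graphon equality have been regarded as one-sided. We show that the \emph{distribution} of the sample spectrum is a complete invariant: a graphon bounded away from $0$ and $1$ is determined, among all graphons, by the laws of the adjacency spectra of its finite samples. No smoothness, rank or genericity assumption is made. In fact, every motif frequency is a limit of normalised ratios of probabilities of spectral events. The proof rests on a rigidity theorem: if an arbitrary graph $F$ is attached at random to a suitable union of cliques, then with high probability every graph cospectral with the result consists of $F$ and the same cliques. As an application, we obtain a spectral test for weighted networks that is consistent for every pair of expectation graphons.
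\end{abstract}
\maketitle

\section{Introduction}

Suppose that two populations of networks are generated by graphons $W$ and $W'$, and that each network is summarised by a feature vector. A basic requirement on the features is that their distributions differ whenever the graphons do. The family of all motif densities meets this requirement, \cite{lovasz}, but is expensive to compute. The adjacency spectrum is cheap. Haupt, Khatami, Schultz and Tran, \cite{hkst}, proposed to compare the two \emph{distributions of spectra}, and bounded the cut distance $\delta_\Box(W,W')$ from below in terms of a Wasserstein distance between them. As they point out, the resulting test is non-conclusive, since nothing follows when the distributions agree. There is an apparent reason for this: the spectrum of a graph is equivalent to its cycle densities, and cycle densities do not determine a graphon. This paper asks how much is really lost when every network is replaced by its eigenvalues.

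\subsection{Contributions}

We prove that nothing is lost at the level of distributions, provided that the edge probabilities stay away from $0$ and $1$. Every such graphon is determined by the laws of the spectra of its samples, even among graphons that are not restricted in this way. Within the class, any one sufficiently large sample size separates all pairs at a given cut distance (cf.\ Theorem \ref{thm:main1}). This follows from an inversion formula that expresses the frequency of an arbitrary motif through probabilities of spectral events (cf.\ Theorem \ref{thm:main2}). After a random rounding of the edges, the results apply to all graphons and to the weighted model of \cite{hkst}. They also cover stochastic block models, whose study was suggested there (cf.\ \S\ref{sec:application}).

The proof has three ingredients. The first is that disjoint sets of nodes induce independent subgraphs of a sample. If all but $m$ nodes are conditioned to induce a graph $\Gamma$, however unlikely, the remaining $m$ nodes are still an unbiased sample. It is therefore enough to find a $\Gamma$ for which the spectrum of the whole graph reveals both the presence of $\Gamma$ and the graph on the other $m$ nodes (cf.\ Theorem \ref{thm:main3}). We take a union of cliques. The second ingredient is a perturbation argument, driven by the isolated nodes of $\Gamma$, which finds an $m$-dimensional \emph{subspace} imitating the $m$ free nodes in every cospectral graph. The third uses one large clique of $\Gamma$ and the identity $x^2=x$ for adjacency entries to show that this subspace is spanned by actual nodes.

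\subsection{Related Literature}

The rescaled extreme eigenvalues of a large sample converge to the eigenvalues of the graphon, \cite{bclsv}; for fluctuations in the related setting of kernel matrices see \cite{kg}. The limit does not determine the graphon. Cospectral graphons are characterised in \cite{hils}, and examples built from isospectral drums are given in \cite{bkn}. Our results show that the spectra of finite samples distinguish any two cospectral graphons at positive cut distance, as soon as one of them is bounded away from $0$ and $1$.

Two earlier questions are close to ours. Vershik asked whether a metric measure space can be recovered from the spectra of its random distance matrices, \cite{vershik}. In the formulation of \cite{vvz}, one observes the spectra of all nested principal minors jointly. We treat the analogue for graphons, with only one spectrum observed per sample. S\'os asked whether a graphon is determined by the laws of the number of edges of its samples. This holds for constant graphons, by Cs\'oka, \cite{csoka}, and independently Fox, {\L}uczak and S\'os, and for certain further graphons, including a three-parameter family with two blocks, \cite{ckp}. The number of edges is a function of the spectrum, so these graphons are also determined by their spectral laws. We know of no earlier result of this kind for a nonparametric class.

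Theorem \ref{thm:main3} belongs to the theory of graphs determined by their spectrum, \cite{vdh}. Haemers conjectured that almost all graphs have this property. Koval and Kwan constructed exponentially many that do, \cite{kk}. Xiang proved that almost all graphs are determined by their spectrum together with that of the complement, \cite{xiang}. These results concern special graphs or the uniform distribution, whereas we need to prescribe an arbitrary subgraph and to allow unknown edge probabilities. Our last step, in which a matrix with orthonormal columns is shown to be integral, has the same aim as the method of Wang and Xu, \cite{wx}, but does not use their arithmetic criteria.

\subsection{Organization}
Notation is fixed in \S\ref{sec:background}. The theorems are stated in \S\ref{sec:main} and applied in \S\ref{sec:application}. Their proofs follow the references, in \S\ref{sec:proof12} and \S\ref{sec:proof3}.

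\section{Background}\label{sec:background}

Graphs are finite and simple unless they are called weighted. We write $v(G)$ for the number of nodes of $G$, $A_G$ for its adjacency matrix, $K_s$ for the clique on $s$ nodes, and $\Sym_m$ for the space of real symmetric $m\times m$ matrices.

A graphon is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. Its $k$-sample $\G(k,W)$ is obtained by drawing independent uniform $U_1,\dots,U_k\in[0,1]$ and joining each pair $u<v$ independently with probability $W(U_u,U_v)$. The \emph{frequency} of a motif $F$ is
\[
p(F,W)=\mathbb P[\G(v(F),W)\cong F].
\]
The cut distance is
\[
\delta_\Box(W,W')=\inf_\varphi\sup_{S,T}\left|\int_{S\times T}W(x,y)-W'(\varphi(x),\varphi(y))\,\mathrm dx\,\mathrm dy\right|,
\]
where $\varphi$ runs over measure-preserving bijections of $[0,1]$ and $S,T$ over measurable sets. Graphs are regarded as step graphons in the usual way.

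\begin{definition}
Let $\eta\in(0,\frac12)$. A graphon is \emph{$\eta$-interior} if $\eta\le W\le1-\eta$ almost everywhere. It is \emph{interior} if it is $\eta$-interior for some $\eta$.
\end{definition}

Continuous graphons and block models with values in $(0,1)$ are interior.

\subsection{Decorated graphons}
Following \cite{hkst}, a decorated graphon $\mathcal W$ assigns to each $(x,y)$, symmetrically and measurably, a probability measure on $[0,1]$. Its $k$-sample is the weighted graph whose edge weights are, given $U_1,\dots,U_k$, independent with laws $\mathcal W(U_u,U_v)$. The mean $W(x,y)$ of $\mathcal W(x,y)$ is the \emph{expectation graphon}. Ordinary graphons correspond to Bernoulli laws.

\subsection{Spectra and Spectral Laws}
The spectrum $\lambda(G)$ is the multiset of all $v(G)$ eigenvalues of $A_G$. Graphs with the same spectrum are \emph{cospectral}. The $k$-th \emph{spectral law} of $W$ is
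\[
\Lambda_k(W)=\operatorname{Law}\big(\lambda(\G(k,W))\big).
\]
It lives on a set of at most $2^{\binom k2}$ spectra that does not depend on $W$. We compare spectral laws in total variation distance $\TV$. For fixed $k$, this is equivalent to the Wasserstein distance between laws of spectra used in \cite{hkst}.

\section{Spectra for Classification: Main Results}\label{sec:main}

Our main theorem says that the comparison of spectral laws is conclusive.

\begin{restatable}{theorem}{mainone}\label{thm:main1}
Let $W$ be an interior graphon and $W'$ any graphon. If $\Lambda_k(W)=\Lambda_k(W')$ for all large $k$, then $\delta_\Box(W,W')=0$.

More precisely, for $\varepsilon>0$ and $\eta\in(0,\frac12)$ there are $m<k_0$ such that the following holds. If $W$ is $\eta$-interior, $\delta_\Box(W,W')\ge\varepsilon$ and $k\ge k_0$, then
\[
\TV\big(\Lambda_\ell(W),\Lambda_\ell(W')\big)\ge\tfrac14\eta^{\binom k2}
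\]
for $\ell=k$ or $\ell=k-m$. If $W'$ is $\eta$-interior too, this holds for $\ell=k$.
\end{restatable}

For example, let $H$ and $H'$ be the $4\times4$ rook's graph and the Shrikhande graph, viewed as step graphons, and put $W=(1+H)/3$, $W'=(1+H')/3$. These two different block models have the same eigenvalues, the same constant degree function, and the same constant edge variance $2/9$. By Theorem \ref{thm:main1}, their spectral laws differ for every large $k$.

The next result shows how the graphon is recovered. The spectral events in it do not depend on $W$.

\begin{restatable}{theorem}{maintwo}\label{thm:main2}
Let $m\in\N$, $\eta\in(0,\frac12)$ and $\alpha\in(0,1)$. For every large enough $k$ there are a graph $\Gamma$ on $k-m$ nodes and pairwise disjoint sets of spectra $\mathcal S_F$, indexed by the unlabelled graphs $F$ on $m$ nodes, with the following property. Put $w(W)=\binom km\Lambda_{k-m}(W)(\{\lambda(\Gamma)\})$. Then
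\[
(1-\alpha)\,w(W)\,p(F,W)\le\Lambda_k(W)(\mathcal S_F)\le w(W)\,p(F,W),
\]
where the upper bound holds for all graphons and the lower bound for all $\eta$-interior graphons.
\end{restatable}

For $\eta$-interior $W$ we have $w(W)>0$, so $\Lambda_k(W)(\mathcal S_F)/w(W)$ approximates $p(F,W)$ with relative error at most $\alpha$. This is true even for motifs that are cospectral with each other.

Both theorems come from a statement about finite graphs. For integers $2\le R<L$ and $N\ge1$, define the disjoint unions
\[
\Gamma_0=K_2\cup K_3\cup\dots\cup K_R,\qquad\Gamma_1=\Gamma_0\cup K_L,\qquad\Gamma=\Gamma_1\cup NK_1 .
\]
An \emph{attachment} $b$ of a set of nodes assigns to each node $u$ a vector $b_u\in\{0,1\}^m$. A random attachment is \emph{$\eta$-random} if all entries $b_u(i)$ are independent, with arbitrary means in $[\eta,1-\eta]$. For a graph $F$ on $[m]$ and an attachment $b$ of $\Gamma$, let $G(F,b)$ arise from the disjoint union of $F$ and $\Gamma$ by joining $i\in[m]$ to $u\in V(\Gamma)$ whenever $b_u(i)=1$.

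\begin{restatable}{theorem}{mainthree}\label{thm:main3}
Let $m\in\N$, $\eta\in(0,\frac12)$ and $\alpha\in(0,1)$. There are $R<L$ and $N_0$ such that for every $N\ge N_0$ some set $\mathcal B$ of attachments of $\Gamma$ has the following properties.
\begin{itemize}
\item[(i)] Every $\eta$-random attachment lies in $\mathcal B$ with probability at least $1-\alpha$.
\item[(ii)] For $b\in\mathcal B$, every $i\in[m]$ is joined to at least $L+m$ nodes of $\Gamma$.
\item[(iii)] For $b\in\mathcal B$ and every graph $F$ on $[m]$, each graph cospectral with $G(F,b)$ is isomorphic to $G(F,b')$ for some attachment $b'$.
\end{itemize}
\end{restatable}

These are identifiability results and do not give a practical sample size. The events $\mathcal S_F$ are very rare, and $L$, $N_0$ and $k_0$ are obtained by compactness.

\section{An Application: Weighted Networks and Block Models}\label{sec:application}

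The assumption that $W$ is interior can be enforced by the statistician. Define the \emph{$\eta$-rounding} of a weighted graph by turning each pair of weight $x$ into an edge with probability $\eta+(1-2\eta)x$, independently. For an unweighted graph, this flips each pair with probability $\eta$.

Consider the two-sample problem of \cite{hkst}. We observe $n$ independent $k$-samples from each of two decorated graphons, with expectation graphons $W$ and $W'$. Round each graph, keep only its spectrum, and let $\hat\Lambda$ and $\hat\Lambda'$ be the two empirical distributions of spectra.

\begin{corollary}
Let $\varepsilon>0$, $\eta\in(0,\frac12)$, and let $k$ be large enough in terms of $\varepsilon$ and $\eta$. For arbitrary decorated graphons, the test that rejects when $\TV(\hat\Lambda,\hat\Lambda')>\frac18\eta^{\binom k2}$ distinguishes $\delta_\Box(W,W')=0$ from $\delta_\Box(W,W')\ge\varepsilon$ with error probability at most $16(\sqrt2/\eta)^{\binom k2}n^{-1/2}$.
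\end{corollary}
\begin{proof}
The rounded graphs are $k$-samples of the $\eta$-interior graphons $\eta+(1-2\eta)W$ and $\eta+(1-2\eta)W'$, whose cut distance is $(1-2\eta)\delta_\Box(W,W')$. Their spectral laws are equal under the null hypothesis. By Theorem \ref{thm:main1}, they are at distance at least $\gamma=\frac14\eta^{\binom k2}$ under the alternative. An error thus requires one of the empirical laws to be at distance at least $\gamma/4$ from the true law. By Cauchy--Schwarz, the expectation of this distance is at most $\frac12(2^{\binom k2}/n)^{1/2}$. Apply Markov's inequality.
\end{proof}

For block models, finitely many spectral laws suffice, and no rounding is needed.

\begin{corollary}
For every $q$ there is a $k(q)$ with the following property. Let $W$ and $W'$ be stochastic block models with at most $q$ blocks, and let all connection probabilities of $W$ lie in $(0,1)$. If $\Lambda_k(W)=\Lambda_k(W')$ for all $k\le k(q)$, then $\delta_\Box(W,W')=0$.
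\end{corollary}
\begin{proof}
For each $k$ and each spectrum $\lambda$, the difference $\Lambda_k(W)(\{\lambda\})-\Lambda_k(W')(\{\lambda\})$ is a polynomial in the block sizes and connection probabilities of the two models. By Hilbert's basis theorem, the ideal generated by all these polynomials is generated by those with $k\le k(q)$, for some $k(q)$. If these vanish, all spectral laws agree and Theorem \ref{thm:main1} applies.
\end{proof}

No bound on $k$ works for all $q$. Take step functions $f\colon[0,1]\to[0,1]$ with different laws but the same first $k$ moments. The graphons $\frac12+\frac14f(x)f(y)$ then have different degree distributions, while their samples of size at most $k$ have the same laws.

\section{Conclusion}
The spectrum of a graph records only its cycle densities, but the distribution of the spectrum of a sample records every motif frequency. This makes the spectral comparison of \cite{hkst} conclusive for interior graphons, and for all expectation graphons after rounding. We have not decided whether two graphons, neither of them interior, can have the same spectral laws without rounding and yet be different. We also leave open the analogue for the Laplacian, and whether $\TV(\Lambda_k(W),\Lambda_k(W'))\to1$ for distinct interior graphons. The latter would mean that a single large spectrum suffices for classification.

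\section{Proof of Theorems \ref{thm:main1} and \ref{thm:main2}}\label{sec:proof12}
In this section we assume Theorem \ref{thm:main3}, which is proved in \S\ref{sec:proof3}.

\subsection{Auxiliary Results}
\begin{lemma}[{Corollary of \cite[Lemma 10.16]{lovasz}}]\label{lem:sampling}
For every $\varepsilon>0$ there is an $m$ such that, for every graphon $W$, we have $\delta_\Box(\G(m,W),W)\le\varepsilon/3$ with probability at least $3/4$.
\end{lemma}

The following fact is classical, cf.\ \cite{vdh}.

\begin{lemma}\label{lem:cliques}
A graph cospectral with a disjoint union of cliques is isomorphic to it.
\end{lemma}
\begin{proof}
Its least eigenvalue is at least $-1$. By interlacing, it has no induced path on three nodes, so it is a disjoint union of cliques. The positive eigenvalues give the clique sizes larger than one, and the number of eigenvalues gives the number of nodes.
\end{proof}

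\subsection{Proof of Theorem \ref{thm:main2}}
\begin{proof}
Take $\Gamma$ and $\mathcal B$ from Theorem \ref{thm:main3}, with $N$ chosen so that $v(\Gamma)=k-m$. Fix a labelling of each $F$ and put $\mathcal S_F=\{\lambda(G(F,b)):b\in\mathcal B\}$. By Lemma \ref{lem:cliques}, $w(W)=\binom km p(\Gamma,W)$.

Under any attachment, the nodes of $\Gamma$ have degree less than $L+m$. By (ii), for $b\in\mathcal B$ the nodes of $F$ are therefore exactly the nodes of $G(F,b)$ of degree at least $L+m$. So $G(F,b)\cong G(F',b')$ implies $F\cong F'$. By (iii), the sets $\mathcal S_F$ are disjoint.

For an $m$-set $I\subseteq[k]$, let $E_I$ be the event that $\G(k,W)$ induces a copy of $F$ on $I$ and a copy of $\Gamma$ on $[k]\setminus I$. These two subgraphs are independent, so $\mathbb P[E_I]=p(F,W)p(\Gamma,W)$. By (iii), if the spectrum lies in $\mathcal S_F$, then some $E_I$ occurs. This gives the upper bound.

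Now let $W$ be $\eta$-interior. On $E_I$, identify the two subgraphs with $F$ and $\Gamma$ by a rule that depends only on these subgraphs. Given the two subgraphs and $U_1,\dots,U_k$, the edges between them form an $\eta$-random attachment $b$. By (i), the event $E_I\cap\{b\in\mathcal B\}$ has probability at least $(1-\alpha)\mathbb P[E_I]$. On this event the spectrum lies in $\mathcal S_F$, and $I$ is the set of nodes of degree at least $L+m$. The events are thus disjoint for different $I$, and summing gives the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main1}}
\begin{proof}
It suffices to prove the quantitative statement. Take $m$ from Lemma \ref{lem:sampling} and apply Theorem \ref{thm:main2} with $\alpha=1/4$. Note that $w(W)\ge p(\Gamma,W)\ge\eta^{\binom k2}$.

If $p(\Gamma,W')>\frac54p(\Gamma,W)$, the event $\{\lambda(\Gamma)\}$ proves the claim with $\ell=k-m$. Otherwise $w(W')\le\frac54w(W)$. Let $\mathcal F$ be the set of graphs on $m$ nodes within cut distance $\varepsilon/3$ of $W$. Its total frequency is at least $3/4$ under $W$ and at most $1/4$ under $W'$. For $\mathcal S=\bigcup_{F\in\mathcal F}\mathcal S_F$ we get
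\[
\Lambda_k(W)(\mathcal S)-\Lambda_k(W')(\mathcal S)\ge\left(\tfrac9{16}-\tfrac5{16}\right)w(W)\ge\tfrac14\eta^{\binom k2}.
\]
If both graphons are $\eta$-interior, we may assume $p(\Gamma,W')\le p(\Gamma,W)$ by symmetry, so that the second case applies.
\end{proof}

\section{Proof of Theorem \ref{thm:main3}}\label{sec:proof3}
\mainthree*

Throughout, $m$ and $\eta$ are fixed. An event holds \emph{with high probability} if its probability tends to $1$ uniformly over all $\eta$-random attachments. We often use that a $d$-dimensional subspace of $\R^V$ contains at most $2^d$ vectors with entries in $\{0,1\}$, because its elements are determined by $d$ of their coordinates.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:random}
Let $b$ be an $\eta$-random attachment of $n$ nodes and $X=\sum_ub_ub_u\tp$. As $n\to\infty$, each of the following holds with high probability:
\begin{itemize}
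\item[(a)] $X\succeq\frac12\eta^mnI$;
\item[(b)] $P(X)\ne0$, for a fixed nonzero polynomial $P$ on $\Sym_m$;
\item[(c)] $|\sum_ug(b_u)|>t$, for fixed $t$ and a fixed $g\colon\{0,1\}^m\to\R$ that is not identically zero.
\end{itemize}
\end{lemma}
\begin{proof}
Each $b_u$ takes each value with probability at least $\eta^m$. By Chebyshev's inequality, with high probability every standard basis vector occurs at least $\frac12\eta^mn$ times. This gives (a).

The possible values of $b_ub_u\tp$ include $0$ and span $\Sym_m$, so the covariances of the summands of $X$ are uniformly nondegenerate. Take any sequence of laws with $n\to\infty$. Along a subsequence, $(X-\mathbb EX)/\sqrt n$ converges to a nondegenerate Gaussian vector, by the Lindeberg theorem. Along a further subsequence, the polynomial $Y\mapsto P(\mathbb EX+\sqrt nY)$, scaled so that its largest coefficient has modulus $1$, converges to a nonzero polynomial. The scaled value of $P(X)$ then has a limit law without an atom at $0$. This gives (b).

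Part (c) is clear for constant $g$. Otherwise the sum has variance of order $n$, and (c) follows from the Berry--Esseen theorem.
\end{proof}

For a clique $K_s$ of $\Gamma_1$ write $\beta_s=\sum_{u\in K_s}b_u$. Call an attachment of $\Gamma_0$ \emph{rich} if
\begin{itemize}
\item[(R1)] the matrices $\beta_s\beta_s\tp$, $2\le s\le R$, span $\Sym_m$;
\item[(R2)] the vectors $b_u-b_v$, with $u,v$ in a common clique of $\Gamma_0$, span $\R^m$.
\end{itemize}

\begin{lemma}\label{lem:rich}
As $R\to\infty$, an $\eta$-random attachment of $\Gamma_0$ is rich with high probability.
\end{lemma}
\begin{proof}
Expose the cliques one at a time. If the matrices seen so far do not span, they are orthogonal to some nonzero $Z\in\Sym_m$. Given $b_u$ for all but two nodes of the next clique, $\beta_s$ ranges over a translate of $\{0,1,2\}^m$. A nonzero quadratic polynomial does not vanish on such a grid. Hence $\beta_s\tp Z\beta_s\ne0$, and the span grows, with probability at least $\eta^{2m}$. The same argument with a linear form gives (R2).
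\end{proof}

We need some notation for Schur complements. For a symmetric operator $A$, put $\psi_A(z)=\prod(1-z/\theta)$, the product being over the nonzero eigenvalues with multiplicity. Write $\psi_G$ for $\psi_{A_G}$. Let $A$ act on $\R^V$, and let $\Omega$ be a $V\times m$ matrix with orthonormal columns and range $C$. Denote by $A^\Omega$ the compression of $A$ to $C^\perp$, and by $\Pi_\theta$ the orthogonal projection of $\R^V$ onto the $\theta$-eigenspace of $A^\Omega$. Put
\[
X_\theta(A,\Omega)=\Omega\tp A\Pi_\theta A\Omega,\qquad
M_{A,\Omega}(z)=z^2I-z\,\Omega\tp A\Omega-\sum_{\theta\ne0}\frac{z}{z-\theta}X_\theta(A,\Omega).
\]

\begin{lemma}\label{lem:schur}
If $X_0(A,\Omega)$ is invertible, then
\[
\psi_A(z)=\psi_{A^\Omega}(z)\det\big(I-X_0(A,\Omega)^{-1}M_{A,\Omega}(z)\big).
\]
\end{lemma}
\begin{proof}
The Schur complement formula gives
\[
\det(z-A)=\det(z-A^\Omega)\,z^{-m}\det\big(M_{A,\Omega}(z)-X_0(A,\Omega)\big).
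\]
So the two sides of the claim agree up to a constant times a power of $z$. Both equal $1$ at $z=0$.
\end{proof}

Let $A$ be the adjacency matrix of $G(F,b)$ and let the columns of $\Omega$ be the coordinate vectors of the nodes of $F$. Then $A^\Omega=A_\Gamma$. With $s$ ranging over $\{2,\dots,R,L\}$,
\begin{equation}\label{eq:residues}
X_{s-1}=\frac{\beta_s\beta_s\tp}{s},\qquad
X_{-1}=\sum_s\Big(\sum_{u\in K_s}b_ub_u\tp-\frac{\beta_s\beta_s\tp}{s}\Big),\qquad
X_0=\sum_{u\in NK_1}b_ub_u\tp .
\end{equation}
We write $M_{F,b}$ for the corresponding function $M_{A,\Omega}$. It depends only on $F$ and on the attachment of $\Gamma_1$.

\begin{definition}
Fix $F$ and an attachment $b$ of $\Gamma_1$. A \emph{frame} in a graph $G'$ with adjacency matrix $A'$ is a $V(G')\times m$ matrix $\Omega$ with orthonormal columns such that
\begin{itemize}
\item[(F1)] the range of $\Omega$ is spanned by vectors with entries in $\{0,1\}$;
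\item[(F2)] $A'^{\,\Omega}$ and $A_{\Gamma_1}$ have the same nonzero eigenvalues, with multiplicity;
\item[(F3)] $M_{A',\Omega}=M_{F,b}$.
\end{itemize}
The frame is \emph{standard} if each column is a coordinate vector up to sign.
\end{definition}

By uniqueness of partial fractions, (F3) says that $\Omega\tp A'\Omega=A_F$ and that $X_\theta(A',\Omega)$ is given by \eqref{eq:residues} for every eigenvalue $\theta$ of $\Gamma_1$. The next lemma will produce this property. The last part of its proof is a special case of Frobenius' theorem on determinant preservers, \cite{frob}.

\begin{lemma}\label{lem:linear}
Let $M,M'$ be symmetric $m\times m$ matrices of real rational functions, both of the form $z^2I+O(z)$ as $z\to\infty$. Assume that $\tr(ZM(z))\equiv0$ with $Z\in\Sym_m$ implies $Z=0$. Let $Z_j,Z_j'\to0$ in $\Sym_m$ satisfy
\[
\det(I-Z_jM(z))\equiv\det(I-Z_j'M'(z)),
\]
and assume that no nonzero polynomial vanishes at $Z_j$ for infinitely many $j$. Then $M'=S\tp MS$ for an orthogonal matrix $S$.
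\end{lemma}
\begin{proof}
Let $D=\dim\Sym_m$. Choose reals $z_1,\dots,z_D$, none a pole of $M$ or $M'$, such that $Z\mapsto(\tr ZM(z_i))_{i\le D}$ is invertible. Put $\Theta(Z)=(\det(I-ZM(z_i)))_{i\le D}$ and define $\Theta'$ likewise from $M'$. Then $\Theta(0)=\Theta'(0)$, and $\Theta$ is an analytic diffeomorphism on a small ball around $0$. Hence $\Psi=\Theta^{-1}\circ\Theta'$ is analytic and semialgebraic on a ball $\mathcal U$ around $0$, with $\Psi(0)=0$ and $\Psi(Z'_j)=Z_j$ for large $j$.

Let $\mathcal Y$ be the semialgebraic set of all $Y\in\mathcal U$ with
\begin{equation}\label{eq:family}
\det(I-\Psi(Y)M(z))\equiv\det(I-YM'(z)).
\end{equation}
Its image $\Psi(\mathcal Y)$ contains $Z_j$ for all large $j$, so it is Zariski dense. A semialgebraic set has the dimension of its Zariski closure, and semialgebraic maps do not increase dimension, \cite[\S2.8]{bcr}. Thus $\mathcal Y$ has dimension $D$ and contains an open set. By analyticity, \eqref{eq:family} holds on all of $\mathcal U$.

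Let $T$ be the differential of $\Psi$ at $0$. The terms of \eqref{eq:family} linear in $Y$ give
\begin{equation}\label{eq:firstorder}
\tr(T(Y)M(z))=\tr(YM'(z)).
\end{equation}
Letting $z\to\infty$ in \eqref{eq:firstorder} gives $\tr T(Y)=\tr Y$. Letting $z\to\infty$ in \eqref{eq:family} gives $\det\Psi(Y)=\det Y$, and so $\det T(Y)=\det Y$. By \eqref{eq:firstorder}, it remains to show that $T(Y)=SYS\tp$ with $S$ orthogonal.

If $T(Y)=0$, then $\det(I+tY)=\det T(I)=1$ for all $t$, so $Y=0$. Thus $J=T^{-1}(I)$ exists. From $\det(J+tY)=\det(I+tT(Y))$ we get $\det J=1$ and $\tr(J^{-1}Y)=\tr Y$ for all $Y$. So $J=I$, and $T$ preserves spectra. It therefore preserves the inner product $\tr(YY')$. Hence $T(e_ie_i\tp)=s_is_i\tp$ for an orthonormal basis $s_1,\dots,s_m$, and for each $x\in\R^m$ we have $T(xx\tp)=yy\tp$ with $(y\cdot s_i)^2=x_i^2$. Taking $x=e_i+e_l$ with $i\ne l$ shows
\[
T(e_ie_l\tp+e_le_i\tp)=\pm(s_is_l\tp+s_ls_i\tp).
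\]
Choose the signs of the $s_i$ so that $x=\sum_ie_i$ corresponds to $y=\sum_is_i$. Then all signs in the display are $+$, and the matrix $S$ with columns $s_i$ is as required.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $Q$ be a symmetric operator on a Euclidean space whose nonzero eigenvalues have modulus at least $\gamma>0$. If $E\succeq0$ and $\|E\|<\gamma$, then $\ker(Q-E)=\ker Q\cap\ker E$.
\end{lemma}
\begin{proof}
If $Q\sigma=E\sigma$, then
\[
\sigma\tp E\sigma=\sigma\tp Q\sigma\le\gamma^{-1}|Q\sigma|^2=\gamma^{-1}|E\sigma|^2\le\gamma^{-1}\|E\|\,\sigma\tp E\sigma.
\]
Hence $\sigma\tp E\sigma=0$, and $E\sigma=Q\sigma=0$. The other inclusion is trivial.
\end{proof}

\subsection{Cospectral Graphs Carry a Frame}

\begin{proposition}\label{prop:exists}
Fix $R<L$, a graph $F$ on $[m]$, and an attachment of $\Gamma_1$ that is rich on $\Gamma_0$. Attach the $N$ isolated nodes $\eta$-randomly. With high probability as $N\to\infty$, every graph cospectral with $G(F,b)$ has a frame.
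\end{proposition}
\begin{proof}
Suppose not. Then the failure probability is bounded below along a sequence of laws with $N\to\infty$. Enumerate the nonzero rational polynomials on $\Sym_m$ as $P_1,P_2,\dots$. By Lemma \ref{lem:random}, we can choose $N_j\to\infty$ and graphs $G_j=G(F,b^{(j)})$ such that
\begin{itemize}
\item some graph $G'_j$ cospectral with $G_j$ has no frame;
\item the matrix $X_0^{(j)}$ of \eqref{eq:residues} satisfies $X_0^{(j)}\succeq\frac12\eta^mN_jI$ and $P_i(X_0^{(j)})\ne0$ for $i\le j$.
\end{itemize}
Put $Z_j=(X_0^{(j)})^{-1}=O(1/N_j)$. No nonzero real polynomial $P$ vanishes at $Z_j$ for infinitely many $j$. Otherwise $(\det X)^{\deg P}P(X^{-1})$ would vanish at the corresponding integer points $X_0^{(j)}$, and expanding its coefficients in a basis over $\mathbb Q$ would give a $P_i$ that does so too. This property passes to subsequences. We find a frame in $G'_j$ in four steps.

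\emph{Step 1: The common spectrum.} Write $M=M_{F,b}$. By Lemma \ref{lem:schur},
\begin{equation}\label{eq:psi}
\psi_{G'_j}(z)=\psi_{G_j}(z)=\psi_{\Gamma_1}(z)\det(I-Z_jM(z)).
\end{equation}
This polynomial has degree $r=v(\Gamma_1)+2m$, which is thus the rank of $A_{G'_j}$. By interpolation at $r+1$ fixed points, its coefficients differ from those of $\psi_{\Gamma_1}$ by $O(1/N_j)$. Let $\mu$ be the multiplicity of $-1$ in $\Gamma_1$. We record three consequences.
\begin{itemize}
\item[(S1)] The reciprocals of the nonzero eigenvalues of $G'_j$ converge to the reciprocals of the eigenvalues of $\Gamma_1$, together with $2m$ zeros.
\item[(S2)] The sum of the squares of these reciprocals converges at rate $O(1/N_j)$.
\item[(S3)] The multiplicity of $-1$ in $G_j'$ is $\mu-m$.
\end{itemize}
For (S3), note that $X_{-1}$ is invertible by (R2), so the determinant in \eqref{eq:psi} has a pole of order exactly $m$ at $-1$. Moreover, cospectral graphs have equal numbers of nodes and of edges, so $G'_j$ has $O(N_j)$ of each.

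\emph{Step 2: A normal form.} Partition the nodes of $G'_j$ into classes with equal neighbourhoods. There are at most $2^r$ classes, and each is an independent set. After passing to a subsequence, the adjacency matrix $H$ of the classes is fixed, each class size $n_a$ is constant or tends to infinity, and $n_a/N_j$ converges. Call a class \emph{big} if $n_a\to\infty$, and \emph{linear} if $\lim n_a/N_j>0$.

As $H$ has rank $r$, we can write $H_{aa'}=\phi_a\tp B^{-1}\phi_{a'}$ with $B\in\Sym_r$ invertible and vectors $\phi_a$ spanning $\R^r$. The nonzero eigenvalues of $G'_j$ are the eigenvalues of $B^{-1}\sum_an_a\phi_a\phi_a\tp$. Let the $\phi_a$ of the big classes span a space of dimension $d$, and those of the linear classes a space of dimension $d_1\le d$.

Choose coordinates in which the former space is $0\oplus\R^d$. The sum of $n_a\phi_a\phi_a\tp$ over the classes that are not big is a fixed block matrix $(\Sigma_{il})_{i,l=1,2}$, and $\Sigma_{11}$ is positive definite. The further change of coordinates $(x,y)\mapsto(\Sigma_{11}^{-1/2}x,\,y-\Sigma_{21}\Sigma_{11}^{-1}x)$ fixes $0\oplus\R^d$ pointwise and gives
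\[
\sum_an_a\phi_a\phi_a\tp=I_{r-d}\oplus\Xi_j,\qquad\Xi_j=\Xi_*+\sum_{a\text{ big}}n_a\phi_a\phi_a\tp,
\]
with a fixed $\Xi_*\succeq0$. Here we regard the big $\phi_a$ as vectors in $\R^d$, and $B$ is transformed along with the coordinates. Clearly $\Xi_j^{-1}\to0$. The reciprocals of the nonzero eigenvalues of $G'_j$ are the eigenvalues of
\[
\tilde B_j=\begin{pmatrix}B_{11}&B_{12}\Xi_j^{-1/2}\\ \Xi_j^{-1/2}B_{21}&\Xi_j^{-1/2}B_{22}\Xi_j^{-1/2}\end{pmatrix}\longrightarrow B_{11}\oplus0 .
\]
By (S1), the eigenvalue $-1$ of $B_{11}$ has multiplicity $\mu$, and
\begin{equation}\label{eq:count}
d+\dim\ker B_{11}=2m .
\end{equation}

\emph{Step 3: We have $d=d_1=m$.} By (S2),
\[
2\tr(B_{12}\Xi_j^{-1}B_{21})\le\tr\tilde B_j^2-\tr B_{11}^2=O(1/N_j).
\]
Let $x\in\R^d$ be orthogonal to the $\phi_a$ of all linear classes, so that $x\tp\Xi_jx=o(N_j)$. For each column $y$ of $B_{21}$,
\[
(x\cdot y)^2\le(x\tp\Xi_jx)(y\tp\Xi_j^{-1}y)=o(1).
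\]
The left side does not depend on $j$, so it vanishes. Hence $B_{21}$ has rank at most $d_1$. Each $(-1)$-eigenvector of $B_{11}$ in the kernel of $B_{21}$ yields a $(-1)$-eigenvector of $\tilde B_j$. So $-1$ has multiplicity at least $\mu-d_1$ in $G'_j$, and (S3) gives $d_1\ge m$.

Since there are only $O(N_j)$ edges, a linear class $a$ is adjacent to no big class. This means that $B^{-1}\phi_a=(x_a,0)$ for some $x_a\in\R^{r-d}$. As $\phi_a\in0\oplus\R^d$, we get $B_{11}x_a=0$. Therefore $\dim\ker B_{11}\ge d_1$. Now \eqref{eq:count} gives $2m\ge d+d_1\ge2d_1\ge2m$, as claimed.

\emph{Step 4: The frame.} By Step 3, every big $\phi_a$ is a combination of linear ones. So no two big classes are adjacent. Let $U$ be their union. The other nodes induce a fixed graph, on a set $V'$. The indicator vectors of the neighbourhoods of the nodes in $U$ span a fixed subspace $C\subseteq\R^{V'}$ of dimension $d=m$. Let the columns of $\Omega$ be a fixed orthonormal basis of $C$. Then (F1) holds.

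Write $A'_j=A_{G'_j}$. Since $A'_je_u\in C$ for $u\in U$, the compression of $A'_j$ to $C^\perp$ is the direct sum of a fixed operator $A''$ and the zero operator on $\R^U$. Hence $M'=M_{A'_j,\Omega}$ does not depend on $j$. Furthermore,
\[
X_0(A'_j,\Omega)\succeq\sum_{u\in U}(\Omega\tp A'_je_u)(\Omega\tp A'_je_u)\tp,
\]
and the least eigenvalue of the right side tends to infinity. So $Z'_j=X_0(A'_j,\Omega)^{-1}\to0$. By Lemma \ref{lem:schur} and \eqref{eq:psi},
\[
\psi_{\Gamma_1}(z)\det(I-Z_jM(z))=\psi_{A''}(z)\det(I-Z'_jM'(z)).
\]
Letting $j\to\infty$ gives $\psi_{A''}=\psi_{\Gamma_1}$, which is (F2). The two determinants therefore agree.

If $\tr(ZM(z))\equiv0$, then the residues give $\beta_s\tp Z\beta_s=0$ for $2\le s\le R$, and $Z=0$ by (R1). Lemma \ref{lem:linear} thus applies and gives $M'=S\tp MS$. Then $\Omega S\tp$ satisfies (F1)--(F3), contrary to the choice of $G'_j$.
\end{proof}

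\subsection{Frames Are Standard}

\begin{proposition}\label{prop:standard}
Fix $R$, a graph $F$ on $[m]$, and a rich attachment of $\Gamma_0$. Attach $K_L$ $\eta$-randomly. With high probability as $L\to\infty$, every frame in every graph is standard.
\end{proposition}
\begin{proof}
Suppose not. There are countably many functions on $\{0,1\}^m$ with real algebraic values. By Lemma \ref{lem:random}(c) and a diagonal choice as before, we find a sequence $L\to\infty$ and attachments of $K_L$ such that
\begin{equation}\label{eq:generic}
\Big|\sum_{u\in K_L}g(b_u)\Big|\to\infty\quad\text{for every nonzero $g$ with algebraic values,}
\end{equation}
while for each $L$ in the sequence some graph $G'$ has a nonstandard frame $\Omega$. We suppress the dependence on $L$, and call an object \emph{fixed} if it is constant along the sequence. Let $A'=A_{G'}$, let $C$ be the range of $\Omega$, and put $\tilde A=A'^{\,\Omega}$. By (F2), $\tilde A+I\succeq0$, and $\tilde A$ has exactly $R$ positive eigenvalues, namely $1,\dots,R-1,L-1$.

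\emph{Step 1: Boundedly many cells.} By (F1), $C$ has a basis $c_1,\dots,c_m$ of $\{0,1\}$-vectors. The \emph{type} of a node $v$ is $(c_1(v),\dots,c_m(v))$. Vectors in $C$ are constant on each type class. Vectors with zero sum that are supported on one type class lie in $C^\perp$.

Let $u,v$ be adjacent and of the same type. Then $x=e_u-e_v\in C^\perp$ satisfies $x\tp(A'+I)x=0$. As $\tilde A+I\succeq0$, we get $(\tilde A+I)x=0$, that is,
\begin{equation}\label{eq:twins}
(A'+I)(e_u-e_v)\in C.
\end{equation}
This vector vanishes at $u$, and hence on the whole type class of $u$. So $u$ and $v$ have the same closed neighbourhood within the class. It follows that each type class induces a disjoint union of cliques.

Fix a type class. At most $R+1$ of its cliques have two or more nodes, because $A'$ is positive definite on the zero-sum combinations of their indicator vectors. By \eqref{eq:twins}, the columns of $A'+I$ belonging to one such clique span a space of dimension at most $m+1$. The remaining nodes of the class form an independent set. Let $x$ be supported on this set, have zero sum, and be orthogonal to the $R$ eigenvectors of $\tilde A$ with positive eigenvalue. Then $x\tp\tilde Ax=0$, which forces $\tilde Ax=0$ and $A'x\in C$. So the columns of $A'$ belonging to the independent set span a space of dimension at most $m+R+1$.

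Split each of the cliques with two or more nodes according to closed neighbourhoods in $G'$, and each of the independent sets according to open neighbourhoods. This partitions $V(G')$ into \emph{clique cells} and \emph{independent cells}, whose number is bounded in terms of $m$ and $R$. Two cells are joined completely or not at all. Let $H$ be their adjacency matrix, with $H_{aa}=1$ for clique cells and $H_{aa}=0$ for independent cells. After passing to a subsequence, $H$ and the types of the cells are fixed, and each cell size $n_a$ is fixed or tends to infinity. In the latter case we call the cell \emph{big}.

\emph{Step 2: The frame is fixed and avoids the big cells.} Let $2\le s\le R$ and $\theta=s-1$. Zero-sum vectors on a cell are eigenvectors of $\tilde A$ with eigenvalue $0$ or $-1$. So a $\theta$-eigenvector of $\tilde A$ is constant on cells.

Describe a vector $f$ that is constant on cells by its cell sums $\sigma_a$. The condition $f\in C^\perp$ says that $\sigma$ lies in a fixed rational subspace $\mathcal V$. On the cell $a$, the vector $(A'-\theta)f$ has the value
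\begin{equation}\label{eq:cell}
(H\sigma)_a-(\theta+H_{aa})\sigma_a/n_a .
\end{equation}
Let $\Delta$ be the diagonal matrix with entries $(\theta+H_{aa})/n_a$, and let $\Delta_{\mathrm{big}}$ be its part on the big cells. Let $Q$ and $E$ be the compressions to $\mathcal V$ of $H-\Delta+\Delta_{\mathrm{big}}$ and of $\Delta_{\mathrm{big}}$. Taking inner products of \eqref{eq:cell} with the vectors of $C^\perp$ that are constant on cells, we see that $\tilde Af=\theta f$ if and only if $\sigma\in\ker(Q-E)$.

Now $Q$ is fixed and rational. Since $\theta>0$, we have $E\succeq0$, and $\ker E$ consists of those $\sigma\in\mathcal V$ that vanish on the big cells. Also $E\to0$. By Lemma \ref{lem:kernel}, for large $L$ the line $\ker(Q-E)$ is the fixed rational line $\ker Q\cap\ker E$. So the unit $\theta$-eigenvector $f_s$ of $\tilde A$ can be taken fixed. It has algebraic entries and vanishes on the big cells.

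By \eqref{eq:cell}, the vector $w_s=(A'-\theta)f_s\in C$ has a fixed algebraic value on each cell. We have $\Omega\tp w_s=\Omega\tp A'f_s$, so (F3) and \eqref{eq:residues} give
\[
\Omega\beta_s=\pm\sqrt s\,w_s .
\]
In particular the norm of $w_s$ is fixed, so $w_s$ vanishes on the big cells. Pass to a subsequence on which the signs are fixed. The $\beta_s$ span $\R^m$ by (R1). Hence $\Omega$ vanishes on the big cells, and elsewhere it is a fixed matrix with algebraic entries. In particular, the nodes of nonzero type form a fixed finite set $V_0$.

\emph{Step 3: One large clique.} For a node $u$ of type $0$, let $h_u\in\{0,1\}^{V_0}$ be the indicator of its neighbours in $V_0$. Write
\[
h_u=\Omega x_u+\kappa_u,\qquad x_u\in\R^m,\quad\kappa_u\in C^\perp\cap\R^{V_0}.
\]
The vector $\kappa_u$ is rational and depends only on the cell of $u$.

Let $u$ lie in a big independent cell $a$. It has no neighbours of type $0$, so $A'e_u=h_u$. The vector $x=\kappa_u-|\kappa_u|^2\mathbf 1_a\in C^\perp$ satisfies
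\[
0\le x\tp(A'+I)x=O(1)-n_a|\kappa_u|^4 .
\]
So $\kappa_u=0$ and $\tilde Ae_u=0$. Deleting the big independent cells therefore does not affect (F1)--(F3), and we delete them.

Some big cell remains, because $\tilde A$ has the eigenvalue $L-1$. The adjacency matrix of the class of type $0$ is a compression of $\tilde A$. By interlacing, at most one clique of this class has more than $R$ nodes. So all big cells lie in a single clique $K'$ of this class, of size $L'\to\infty$, and the graph outside $K'$ is fixed. By \eqref{eq:twins}, $h_u-h_v\in C$ for $u,v\in K'$. Hence $\kappa_u$ equals one fixed vector $\kappa$ on all of $K'$.

\emph{Step 4: Comparing $K'$ with $K_L$.} Put $\xi=\sum_{u\in K'}x_u=O(L)$. We claim that, along a subsequence and for a fixed sign $\rho$,
\begin{equation}\label{eq:moments}
L'=L+O(1),\qquad\xi=\rho\beta_L+O(1),\qquad\sum_{u\in K'}x_ux_u\tp=\sum_{u\in K_L}b_ub_u\tp+O(1).
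\end{equation}
By \eqref{eq:twins}, the zero-sum vectors on $K'$ are $(-1)$-eigenvectors of $\tilde A$. Their contribution to $X_{-1}(A',\Omega)$ is $\sum_{u\in K'}x_ux_u\tp-\xi\xi\tp/L'$. Their orthogonal complement in $C^\perp$ is $\mathcal E\oplus\R\iota$, where $\iota=\mathbf 1_{K'}/\sqrt{L'}$ and $\mathcal E$ is the fixed space of vectors in $C^\perp$ that vanish on $K'$. On this complement,
\[
\tilde A+I=\begin{pmatrix}T&\sqrt{L'}\,\kappa\\ \sqrt{L'}\,\kappa\tp&L'\end{pmatrix}
\]
with $T$ fixed. One eigenvalue of this matrix is $L$ and the others lie in $[0,R]$. Taking the trace gives $L'=L+O(1)$.

Let $f=w+t\iota$, with $w\in\mathcal E$, be a unit eigenvector. Then
\[
\Omega\tp A'f=t\xi/\sqrt{L'}+O(|w|).
\]
If the eigenvalue is $L$, the first block row gives $|w|=O(L^{-1/2})$, so we may take $t=1+O(1/L)$. By (F3), $\pm\beta_L/\sqrt L=\xi/\sqrt{L'}+O(L^{-1/2})$. This is the second relation in \eqref{eq:moments}. If the eigenvalue is at most $R$, the second block row gives $t=O(L^{-1/2})$, so $\Omega\tp A'f=O(1)$. Hence (F3) for $\theta=-1$ reads
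\[
\sum_{u\in K'}x_ux_u\tp-\frac{\xi\xi\tp}{L'}=\sum_{u\in K_L}b_ub_u\tp-\frac{\beta_L\beta_L\tp}{L}+O(1).
\]
By the first two relations, the two subtracted terms differ by $O(1)$. This proves the third.

\emph{Step 5: Integrality.} Let $v\in V_0$ and let $y\in\R^m$ be the corresponding row of $\Omega$. For $u\in K'$, the number $y\cdot x_u+\kappa(v)=h_u(v)$ is $0$ or $1$. Expanding the product and using \eqref{eq:moments}, we obtain
\[
0=\sum_{u\in K'}\big(y\cdot x_u+\kappa(v)\big)\big(y\cdot x_u+\kappa(v)-1\big)=\sum_{u\in K_L}g(b_u)+O(1),
\]
where $g(x)=(\rho\,y\cdot x+\kappa(v))(\rho\,y\cdot x+\kappa(v)-1)$. The function $g$ is fixed and has algebraic values on $\{0,1\}^m$. By \eqref{eq:generic}, it vanishes there. Evaluating at $0$ and at the standard basis vectors shows that $y$ has integer entries. So $\Omega$ is an integer matrix with orthonormal columns. It is therefore standard, a contradiction.
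\end{proof}

\subsection{Proof of Theorem \ref{thm:main3}}
\begin{proof}
Let $\mathcal B$ consist of the attachments $b$ of $\Gamma$ such that
\begin{enumerate}
\item $b$ is rich on $\Gamma_0$;
\item for every $F$ on $[m]$, every frame for $F$ and $b$ is standard;
\item $X_0\succeq(L+m)I$, and for every $F$ on $[m]$, every graph cospectral with $G(F,b)$ has a frame.
\end{enumerate}
By Lemma \ref{lem:rich}, choose $R$ so that (1) fails with probability at most $\alpha/3$. There are finitely many $F$ and finitely many attachments of $\Gamma_0$. So by Proposition \ref{prop:standard} we can choose $L>R$ such that, given (1), condition (2) fails with probability at most $\alpha/3$. There are now finitely many attachments of $\Gamma_1$. By Proposition \ref{prop:exists} and Lemma \ref{lem:random}(a), we can choose $N_0$ such that, given (1), condition (3) fails with probability at most $\alpha/3$ for all $N\ge N_0$. This proves (i). The $i$-th diagonal entry of $X_0$ counts the neighbours of $i$ in $NK_1$, which gives (ii).

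Finally, let $b\in\mathcal B$ and let $G'$ be cospectral with $G(F,b)$. By (2) and (3), $G'$ has a frame $\Omega$ with columns $\pm e_{v_1},\dots,\pm e_{v_m}$. By (F3), $\Omega\tp A_{G'}\Omega=A_F$. Taking absolute values of the entries shows that $v_1,\dots,v_m$ induce $F$. The compression $A_{G'}^\Omega$ is the adjacency matrix of the graph on the other nodes. This graph has as many nodes as $\Gamma$ and, by (F2), the same nonzero eigenvalues. By Lemma \ref{lem:cliques}, it is isomorphic to $\Gamma$. This proves (iii).
\end{proof}
\end{document}
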